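# THE CONE DENSITY ESTIMATE WITHOUT COMPACT SUPPORT: A MINIMAX BOUND AND A MOMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum likelihood estimate of a density on $\mathbb R^d$, $d\ge2$, that is Lipschitz with a known constant on an unknown convex set. Carando, Fraiman and Groisman proved that this *cone estimate* is consistent when the support is compact. We ask how far their theorem can be improved.

Over the densities lying below any Lipschitz envelope of large enough integral, we find the order of the minimax squared Hellinger risk. The cone estimate attains it without knowing the envelope. For supports in a large fixed ball the order is $n^{-1/(d+1)}$.

The estimate converges almost surely, uniformly on the convex hull of the sample, if $E\|X\|^{d-1}<\infty$. For bounded densities carried by a cylinder this condition is also necessary. Finally, if the density is Lipschitz on all of $\mathbb R^d$, with a constant below the one used in the fit, heavy tails can inflate the estimate by a common factor. For such a Cauchy density, the error at every fixed point has exact order $n^{-1/(d+1)^2}$ in probability.

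*Key words and phrases.* Density estimation, maximum likelihood, minimax risk, heavy tails.

## 1. Introduction.

Maximum likelihood becomes a usable method of nonparametric density estimation once the class of candidates is restricted. The classical example is Grenander's (1956) estimate of a decreasing density. Carando, Fraiman and Groisman, cited below as CFG, took the densities that are Lipschitz, with a given constant, on an unknown compact convex set. They showed that the maximizer $\hat f_n$ is the upper envelope of cones centred at the observations, cut off at the convex hull $\mathcal C_n$ of the sample. They also proved almost sure uniform convergence on compact subsets of the interior of the support. They gave no rate, and suggested that the absence of a bandwidth could be a way around the curse of dimensionality.

Royset and Wets (2020) later proved consistency, in an epigraphical topology, for general constrained maximum likelihood estimates. As for rates, Birgé and Massart (1993) showed that minimum contrast estimates over large classes may be suboptimal. This has recently been confirmed for Lipschitz least squares on a cube. For $d\ge3$, Peng (2026) obtained the uniform rate $n^{-1/(2d)}$ and Wang (2026) the squared risk $n^{-1/d}$, neither of which is minimax.

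Hellinger loss behaves differently, because the hardest densities are those close to zero. Birgé (1986) observed this in dimension one, and the exponent $1/(d+1)$ appears for logarithmic loss in Bilodeau, Foster and Roy (2020). On a fixed and known compact convex support, the upper bound $n^{-1/(d+1)}$ follows from the classical union bound over $L^1$ brackets, and we do not claim that case. Tail-dependent minimax rates for $L^p$ losses, attained by kernel methods, are given by Goldenshluger and Lepski (2014).

Here the support is unknown and may be unbounded. We take $d\ge2$ and normalize the Lipschitz constant to one; a constant $C$ is reduced to one by multiplying the data by $C^{1/(d+1)}$. We prove three results.

1. Let $F\ge0$ be 1-Lipschitz, with integral larger than a constant depending on $d$. Over the densities of the class that lie below $F$, the minimax squared Hellinger risk has order $\min\{1,\int\min(F,n^{-1/(d+1)})\}$. The cone estimate attains this order for all such $F$ at once, with no logarithmic loss (Section 2).

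2. The moment condition $E\|X\|^{d-1}<\infty$ gives almost sure uniform convergence on the whole of $\mathcal C_n$. If a bounded density of the class is carried by a cylinder and lacks this moment, then $\limsup\|\hat f_n\|_\infty=\infty$ almost surely (Section 3.1).

3. Suppose that $f$ is Lipschitz on $\mathbb R^d$ with constant less than one, and $P(\|X\|>s)=O(s^{-p})$. We find the worst-case exponent of the uniform error for $0<p<\max\{6,2d\}$ (Sections 3.2 and 3.3).

In what follows $P$ is the law with density $f$, $P_n$ is the empirical measure, and $|A|$ is Lebesgue measure. We write

$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad t_n=n^{-1/(d+1)},\qquad \langle x\rangle=1+\|x\|.$$

Positive constants $c,K$ may change from line to line. In Section 2 they depend only on $d$. In Section 3 they may also depend on $f$ and $p$.

## 2. The cone estimate

Let $\mathcal F$ be the class of densities $g$ that vanish outside a closed convex set $S(g)$ and are 1-Lipschitz on it. We allow $S(g)$ to be unbounded and $g$ to vanish on part of it. Our standing assumption is

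**H1** $d\ge2$, $n\ge d+1$, and $X_1,X_2,\dots$ are i.i.d. with density $f\in\mathcal F$.

Almost surely the observations are distinct and $|\mathcal C_n|>0$. For $y\in[0,\infty)^n$ put

$$g_y(x)=\max_{i\le n}\,(y_i-\|x-X_i\|)^+,\qquad G(y)=\int_{\mathcal C_n}g_y .$$

The characterization in Theorem 2.1 of CFG does not use compactness. A density $g\in\mathcal F$ with positive likelihood dominates $g_y$ on $\mathcal C_n$, where $y_i=g(X_i)$. Conversely, if $G(y)\le1$, adding a constant to $g_y$ on $\mathcal C_n$ gives a member of $\mathcal F$. Hence $\hat f_n=g_y\mathbf 1_{\mathcal C_n}$, where from now on $y$ is the unique maximizer of $\sum\log y_i$ on the compact convex set $\{G\le1\}$. It satisfies $G(y)=1$ and $\hat f_n(X_i)=y_i>0$.

Our proofs work with the *cells*

$$V_i=\{x\in\mathcal C_n:\hat f_n(x)=y_i-\|x-X_i\|>0\},$$

which cover $\{\hat f_n>0\}$. Such cells are familiar in semi-discrete transport; see Hartmann and Schuhmacher (2020).

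**Lemma 2.1.** *Under H1 the cells overlap in null sets, and there is $\lambda_n\in[\frac1{d+1},1]$ such that*

$$\lambda_n\,y_i|V_i|=\frac1n\quad(i\le n),\qquad \frac1{\lambda_n}-1=\sum_i\int_{V_i}\|x-X_i\|\,dx. \tag{2.1}$$

*If $g$ is 1-Lipschitz on $\mathcal C_n$, then*

$$\hat f_n(x)-g(x)\le y_i-g(X_i)\qquad(x\in V_i). \tag{2.2}$$

*If moreover $g\ge0$, then*

$$P_n(g/\hat f_n)\le1+\lambda_n\Big(\int_{\mathcal C_n}g-1\Big). \tag{2.3}$$

*Proof.* Since $d\ge2$, the level sets of $\|x-X_i\|-\|x-X_j\|$ are null for $i\ne j$. So the cells overlap in null sets, and the convex function $G$ is differentiable at $y$, with $\partial_iG=|V_i|$. The first identity in (2.1) is the Lagrange condition. Summing it and using $\int\hat f_n=1$ gives the second.

By the Lipschitz property, $V_i$ is star-shaped about $X_i$, and it lies in $B(X_i,y_i)$. In polar coordinates, the mean of $\|x-X_i\|$ over $V_i$ is therefore at most $\frac d{d+1}y_i$. Thus $0\le\lambda_n^{-1}-1\le\frac d{d+1}\lambda_n^{-1}$, which gives the range of $\lambda_n$.

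Inequality (2.2) restates $g(x)\ge g(X_i)-\|x-X_i\|$. Integrating it over $V_i$, multiplying by $\lambda_n$ and summing gives (2.3). □

**Theorem 2.2.** *Under H1 the following hold.*

(i) *$\|\hat f_n-f\|_1\to0$ almost surely.*

(ii) *If $F\ge f$ is 1-Lipschitz on $\mathbb R^d$, then $Eh^2(\hat f_n,f)\le K\int\min(F,t_n)$.*

(iii) *If $f$ is $\theta$-Lipschitz on $\mathbb R^d$ with $\theta<1$, then $\lambda_n\to1$ almost surely, and $E(1-\lambda_n)\le K(1-\theta)^{-1}\int\min(f,t_n)$.*

*Proof.* **A deterministic inequality.** We use the bounded likelihood ratio that is customary for convex classes (van de Geer (2000)). On $\{f>0\}$ put

$$\psi=\frac{g_y-f}{g_y+f},\qquad \hat\psi=\frac{\hat f_n-f}{\hat f_n+f}.$$

Also let

$$\Delta=\int\frac{(\hat f_n-f)^2}{\hat f_n+f},\qquad m_n=P(\mathbb R^d\setminus\mathcal C_n),\qquad W_n=P_n\psi+\frac\Delta4 .$$

Suppose $f$ is $\theta$-Lipschitz on $S(f)$, with $0<\theta\le1$. Apply (2.3) to $f/\theta$, and use $s\ge1+2\frac{s-1}{s+1}$ for $s\ge0$. This gives

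$$1-2P_n\psi\le P_n(f/\hat f_n)\le1-(1-\theta)(1-\lambda_n).$$

In particular $P_n\psi\ge0$, and

$$h^2(\hat f_n,f)\le\Delta\le4W_n,\qquad(1-\theta)(1-\lambda_n)\le2W_n .$$

It therefore suffices to bound $W_n$.

Direct calculation gives $P\hat\psi=-\Delta/2$ and $P\hat\psi^2\le\Delta$. The functions $\psi$ and $\hat\psi$ agree on $\mathcal C_n$, while outside it $\hat\psi=-1$ and $|\psi|\le1$. Hence $P\psi\le-\Delta/2+2m_n$ and $P\psi^2\le\Delta$, so that

$$W_n\le2m_n+(P_n-P)\psi-\tfrac14P\psi^2 .$$

Divide $\mathbb R^d$ into cubes of side $\delta$. Take a cube $Q$ with $P(Q)>0$, and let $\bar f\ge P(Q)\delta^{-d}$ be the mean of $f$ on the convex set $Q\cap S(f)$. The oscillation of $\psi$ on $Q\cap\{f>0\}$ is at most $4\sqrt d\,\delta/\bar f$. This is trivial if $\bar f\le2\sqrt d\,\delta$. Otherwise $f\ge\bar f/2$ on $Q\cap S(f)$, and there $\|\nabla\psi\|\le2/(g_y+f)\le4/\bar f$.

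Let $\psi_Q$ be the $P$-mean of $\psi$ on $Q$. Then

$$(P_n-P)(\psi\mathbf 1_Q)\le\psi_Q\big(P_n(Q)-P(Q)\big)+4\sqrt d\,\delta^{d+1}\frac{P_n(Q)}{P(Q)},$$

and $\psi_Q^2P(Q)\le P(\psi^2\mathbf 1_Q)$. Completing the square, we obtain for any family $\mathcal B$ of cubes of positive probability

$$W_n\le2m_n+\sum_{Q\in\mathcal B}\frac{(P_n(Q)-P(Q))^2+4\sqrt d\,\delta^{d+1}P_n(Q)}{P(Q)}+\sum_{Q\notin\mathcal B}\big(P_n(Q)+P(Q)\big). \tag{2.4}$$

**Consistency.** Almost surely the sets $\mathcal C_n$ exhaust the interior of the convex hull of the support of $P$, so $m_n\to0$. Fix $\delta<1$ and $R$, and let $\mathcal B$ consist of the cubes of positive probability that meet $B(0,R)$. By the strong law,

$$\limsup W_n\le K\delta(R+1)^d+2P(\|X\|>R).$$

Letting $\delta\to0$ and then $R\to\infty$ gives $W_n\to0$ almost surely.

**The risk.** Take $\delta=t=t_n$ and $\mathcal B=\{Q:P(Q)\ge1/n\}$. Since $t^{d+1}=1/n$, (2.4) gives

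$$EW_n\le2Em_n+KD_n,\qquad D_n=\sum_Q\min\{P(Q),1/n\}. \tag{2.5}$$

If $F\le2\sqrt d\,t$ on $Q$, then $P(Q)\le2\sqrt d\int_Q\min(F,t)$. Otherwise $F\ge t$ on $Q$, and $1/n=\int_Q\min(F,t)$. Hence $D_n\le K\int\min(F,t)$.

It remains to bound $Em_n$. We may assume $\int\min(F,t)<\infty$, which forces $F$ to be bounded. Vitali's covering lemma gives disjoint balls $B_k=B(x_k,r_k)$, with $r_k=F(x_k)/4$, whose dilates $5B_k$ cover $\{F>0\}$. We have $F\ge3r_k$ on $B_k$ and $F\le9r_k$ on $5B_k$. Therefore

$$\int F\asymp\sum_kr_k^{d+1},\qquad\int\min(F,t)\asymp\sum_kr_k^d\min(r_k,t), \tag{2.6}$$

with constants depending only on $d$.

Let $\Sigma$ be the set of points within distance $\sqrt d\,t$ of $\partial\mathcal C_n$. A point outside $\mathcal C_n$ lies either in $\Sigma$ or in a cube with no observation. The expected probability of the empty cubes is at most $\sum_QP(Q)e^{-nP(Q)}\le D_n$.

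The level sets of the signed distance to $\partial\mathcal C_n$ bound convex sets, so each has area at most $Kr_k^{d-1}$ inside $5B_k$. By the coarea formula, $|\Sigma\cap5B_k|\le Kr_k^{d-1}\min(r_k,t)$. By (2.6), $P(\Sigma)\le\int_\Sigma F\le K\int\min(F,t)$. We conclude that

$$Em_n\le K\int\min(F,t), \tag{2.7}$$

using nothing about $f$ except $f\le F$. This proves (ii), and (iii) follows on taking $F=f$. □

### 2.1. A lower bound for all estimates.

The bound in Theorem 2.2(ii) cannot be improved by any estimate, even one that knows $F$.

**Theorem 2.3.** *Let $d\ge2$. There is $M=M(d)$ with the following property. Let $F\ge0$ be 1-Lipschitz with $\int F\ge M$, and put $\Gamma_n=\min\{1,\int\min(F,t_n)\}$. Then for every $n\ge d+1$,*

$$c\,\Gamma_n\le\inf_{T_n}\sup_{f\in\mathcal F,\,f\le F}Eh^2(T_n,f)\le\sup_{f\in\mathcal F,\,f\le F}Eh^2(\hat f_n,f)\le K\,\Gamma_n,$$

*where the infimum is over all nonnegative estimates $T_n$.*

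*Proof.* The upper bound follows from Theorem 2.2 and $h^2\le2$. For the lower bound we use a hypercube of Assouad's type.

Replace $F$ by $\min\{F,(R-\|x\|)^+\}$, with $R$ so large that the new function satisfies $\int F\ge M/2$ and $\int\min(F,t_n)\ge\Gamma_n/2$. Take the balls $B_k$ of (2.6). By the *tent* on a ball $B(z,s)$ we mean the function $(s-\|x-z\|)^+$.

Each $B_k$ contains two disjoint balls of radius $r_k/2$. Let $g$ be the sum over $k$ of the tents on the first of them. By (2.6), $1\le\int g<\infty$ if $M$ is large.

In the second ball place at least $c(r_k/s_k)^d$ pairs of balls, all disjoint, of radius $s_k=c_0\min(r_k,t_n)$. Choose $c_0=c_0(d)$ small enough that this is possible and that a tent on any of these balls has mass at most $1/(4n)$. By (2.6), one tent from each pair gives total mass at least $c\Gamma_n$. Keep finitely many pairs, indexed by $j$, whose tent masses $\mu_j$ have sum $\mu\in[c\Gamma_n,1]$.

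Let $\sigma_j\in\{0,1\}$ select one ball of pair $j$, with tent $\varphi_{j,\sigma_j}$, and put

$$f_\sigma=(1-\mu)\frac g{\int g}+\sum_j\varphi_{j,\sigma_j}.$$

All the tents have disjoint supports. So $f_\sigma$ is a compactly supported density, is 1-Lipschitz on $\mathbb R^d$, and lies below $F$.

Draw $\sigma$ uniformly. With probability $(1-\mu_j)^n\ge3/4$ no observation falls in pair $j$, and on this event the law of the sample does not depend on $\sigma_j$. On that pair the two alternatives are at squared Hellinger distance $2\mu_j$. Any estimate therefore has average loss at least $\mu_j/2$ there. Summing over $j$, the Bayes risk is at least $3\mu/8$. □

For a fixed large $A$, the envelope $e^{-\|x\|^2/A^2}$ gives the order $n^{-1/(d+1)}(\log n)^{d/2}$. The envelope $(1+\|x\|/A)^{-d-p}$ gives $n^{-p/((p+d)(d+1))}$. For compact supports no bound on the height is needed.

**Corollary 2.4.** *Let $d\ge2$, $n\ge d+1$, and let $R$ exceed a constant depending on $d$. Over the densities in $\mathcal F$ that vanish outside $B(0,R)$, the minimax squared Hellinger risk and the maximal risk of $\hat f_n$ both have order $\min\{1,R^dn^{-1/(d+1)}\}$.*

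*Proof.* For the lower bound take $F=(R-\|x\|)^+$. If $\sup f\le4R$, the upper bound follows with $F=(5R-\|x\|)^+$.

Otherwise take $S(f)\subset \bar B(0,R)$, so that $f\ge\frac12\sup f$ on $S(f)$. Counting cubes gives $D_n\le KR^dt_n$. By John's theorem, an affine map turns $f$ into a density bounded by $K$ and supported in the unit ball. Since $m_n$ is affine invariant, (2.7) gives $Em_n\le Kt_n$. Now use (2.5). □

Thus the curse of dimensionality is present in the class of CFG. In Hellinger distance, over these classes, the cone estimate suffers from it no more than it must.

## 3. Uniform convergence

Far from the origin the convex hull can be very thin. By (2.1), a cone whose cell has little volume must be tall. We first record how thin the hull can be.

Fix a closed ball $B_0$ in the interior of the convex hull of the support of $P$. Then $B_0\subset S(f)$, and almost surely $B_0\subset\mathcal C_n$ for all large $n$. For every convex set $A\supset B_0$,

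$$|A\cap B(x,r)|\ge c\,r^d\langle x\rangle^{1-d}\qquad(x\in A,\ 0<r\le\langle x\rangle). \tag{3.1}$$

Indeed, the convex hull of $B_0\cup\{x\}$ has volume at least $c\langle x\rangle$ and diameter at most $K\langle x\rangle$. Shrinking it about $x$ by the factor $r/(K\langle x\rangle)$ gives (3.1).

### 3.1. The moment threshold.

By a *cylinder* we mean the set of points within a fixed distance of a line. For $p>0$ put

$$b_n=n^{\frac{d-1-p}{p(d+1)}} .$$

**Theorem 3.1.** *Assume H1 and let $0<p\le d-1$.*

(i) *If $E\|X\|^p<\infty$, then $\sup_{\mathcal C_n}|\hat f_n-f|=o(b_n)$ almost surely.*

(ii) *If $f$ is bounded, vanishes outside a cylinder, and $E\|X\|^p=\infty$, then $\limsup b_n^{-1}\sup_{\mathcal C_n}|\hat f_n-f|=\infty$ almost surely.*

*In particular, $E\|X\|^{d-1}<\infty$ implies $\sup_{\mathcal C_n}|\hat f_n-f|\to0$ almost surely. For bounded densities carried by a cylinder the two statements are equivalent.*

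*Proof.* **Sufficiency.** The function $\hat f_n-f$ is 2-Lipschitz on $\mathcal C_n$ and tends to zero in $L^1$. By (3.1), it tends to zero uniformly on $\mathcal C_n\cap B(0,R)$ for every $R$. Since $b_n\ge1$, it remains to bound $f$ and $\hat f_n$ far from the origin.

Let $g$ be either of these functions, and let $x\in\mathcal C_n$. Integrate $g$ over $\mathcal C_n\cap B(x,r)$ with $r=\min\{g(x)/2,\langle x\rangle\}$. From (3.1) and $\int g=1$ we get

$$g(x)\le K\langle x\rangle^{(d-1)/(d+1)}. \tag{3.2}$$

Hence $g(x)\le\|x\|$ when $\|x\|\ge R$ and $R$ is large. The same integration then gives

$$g(x)^{d+1}\le K\|x\|^{d-1}\int_{\|z\|\ge\|x\|/2}g(z)\,dz .$$

Recall that $V_i\subset B(X_i,y_i)$. For large $R$, (3.2) shows that a cell meeting $\{\|z\|\ge\|x\|/2\}$ must have $\|X_i\|\ge\|x\|/4$. By Lemma 2.1, each cell carries $\hat f_n$-mass at most $(d+1)/n$. So, for either choice of $g$, the last integral is at most $(d+1)(P+P_n)\{\|z\|\ge\|x\|/4\}$. It follows that

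$$g(x)^{d+1}\le K\|x\|^{d-1-p}\int_{\|z\|\ge R/4}\|z\|^p\,d(P+P_n)(z).$$

The moment condition gives $\max_{i\le n}\|X_i\|\le n^{1/p}$ eventually, so $\|x\|^{d-1-p}\le b_n^{d+1}$. Apply the strong law to the integral, and then let $R\to\infty$.

**Necessity.** Suppose $f$ vanishes at distance more than $a$ from the first coordinate axis. Suppose also that the first coordinate of $X_j$ exceeds those of all other observations by at least $L$, or falls below them by at least $L$. Then $\mathcal C_n$ lies in a circular cone with apex $X_j$ and slope $2a/L$. Hence $|V_j|\le Ky_j^dL^{1-d}$. Since $y_j|V_j|\ge1/n$,

$$\hat f_n(X_j)\ge c\,(L^{d-1}/n)^{1/(d+1)}. \tag{3.3}$$

Kesten (1971) proved that i.i.d. nonnegative variables $Y_i$ with infinite mean satisfy $\limsup Y_n/(Y_1+\dots+Y_{n-1})=\infty$ almost surely. Let $Y_i$ be the $p$th power of the absolute first coordinate of $X_i$. The denominator is eventually at least $\max\{n,Y_1,\dots,Y_{n-1}\}$. So, for every $A$, (3.3) holds infinitely often with $j=n$ and $L=An^{1/p}$. At those times $\hat f_n(X_n)\ge cA^{(d-1)/(d+1)}b_n$. Since $f$ is bounded, (ii) follows. □

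### 3.2. Rates.

For rates we require some slack in the Lipschitz constant.

**H2** The density $f$ is $\theta$-Lipschitz on all of $\mathbb R^d$, for some $\theta<1$.

Such a density is bounded. The next theorem, which has no tail assumption, shows that $\hat f_n$ follows $f/\lambda_n$. Put

$$\ell=\log n,\qquad\varepsilon=\ell\,n^{-1/(2d)},\qquad\omega(x)=\varepsilon+\big(\ell\langle x\rangle^{d-1}/n\big)^{1/(d+1)}.$$

**Theorem 3.2.** *Under H1 and H2, almost surely, for all large $n$ and all $x\in\mathbb R^d$,*

$$-2\ell\varepsilon\le\hat f_n(x)-f(x)/\lambda_n\le2\ell\,\omega(x).$$

Uniform bounds for Lipschitz least squares have been obtained by local perturbation (Schmidt-Hieber and Zamolodtchikov (2024), Peng (2026)). We work with level sets, in the spirit of the truncation arguments of De Giorgi and Stampacchia. We use two known facts.

- **Matching** (García Trillos and Slepčev (2015), Theorem 1.1). Take $N$ i.i.d. points from a density on $(0,1)^d$, $d\ge2$, with values in $[\frac12,2]$. For each fixed $\alpha>2$, outside an event of probability $O(N^{-\alpha/2})$, this density can be coupled with the empirical measure so that no mass moves more than $K_\alpha N^{-1/d}\log N$.

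- **Relative deviations** (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). With probability at least $1-n^{-2}$, every ellipsoid $E$ satisfies $P_n(E)\le2P(E)+K\ell/n$.

*Proof.* **Spreading the sample.** Write $\lambda=\lambda_n$. Note that $n\varepsilon^{d+1}\ge n^{1/4}$ and $n\varepsilon^{d+2}\ge\ell^4$, and that $\omega$ has Lipschitz constant $o(1/\ell)$.

Divide $\mathbb R^d$ into cubes of side $\varepsilon$. Call a cube *full* if $f\ge4\sqrt d\,\varepsilon$ on it. There are at most $n$ full cubes, and on each of them $f$ varies by a factor of at most $5/4$. Outside the full cubes, $f\le5\sqrt d\,\varepsilon$. Define $q_1=fP_n(Q)/P(Q)$ on each full cube $Q$, and $q_1=0$ elsewhere.

Almost surely, for all large $n$, the ellipsoid bound holds and so do the following.

(a) We have $\lambda\ge\frac12$ and $B_0\subset\mathcal C_n$, and $f/\lambda+s\omega$ is 1-Lipschitz for $0\le s\le3\ell$. This uses Theorem 2.2(iii).

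(b) Every full cube lies in $\mathcal C_n$. Indeed, each of its neighbours has probability at least $n^{-3/4}$, so by Borel–Cantelli all of them contain observations.

(c) On full cubes $|q_1-f|\le\varepsilon$. Indeed, Bernstein's inequality gives $|q_1-f|\le K\sqrt{\ell/(n\varepsilon^d)}$.

(d) The restriction of $P_n$ to the full cubes can be coupled with $q_1$ so that a point $x$ is matched only to observations within distance $\varepsilon^2/f(x)$. To see this, condition on the counts and apply the matching theorem in each cube, with $\alpha=32$. The resulting distance is at most $K\ell(nf(x))^{-1/d}\le K\varepsilon^2/(\ell f(x))$.

Spread the mass $1/n$ of each remaining observation $X_i$ uniformly over $\mathcal C_n\cap B(X_i,\omega(X_i))$. Let $q_2$ be the resulting density. We claim that

$$q_2\le K\omega. \tag{3.4}$$

Fix $x$ with $q_2(x)>0$ and put $D=\mathcal C_n\cap B(x,2\omega(x))$. Every $X_i$ contributing to $q_2(x)$ lies in $D$ and has $\omega(X_i)\ge\omega(x)/2$. Shrinking $D$ about $X_i$ by the factor $1/8$ shows that its mass is spread over a volume of at least $8^{-d}|D|$. Thus $q_2(x)\le8^dP_n(D)/|D|$.

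By John's theorem, $D$ lies in an ellipsoid $E$ with $|E|\le d^d|D|$ and diameter at most $4d\,\omega(x)$. Since $E$ contains a point outside the full cubes, $f\le K\omega(x)$ on $E$. Hence $P_n(D)\le K\omega(x)|D|+K\ell/n$. Finally, (3.1) gives $\omega(x)|D|\ge c\,\ell/n$. This proves (3.4).

We have now coupled $P_n$ with the density $q_1+q_2$ on $\mathcal C_n$.

**The upper bound.** On $\mathcal C_n$ let $k$ be the function $(\hat f_n-f/\lambda)/\omega$, truncated to $[0,3\ell]$. Let $0\le s<3\ell$. By (a) and (2.2), the set $\{k>s\}$ is covered by the cells of those $X_i$ with $k(X_i)>s$. So (2.1) gives

$$\lambda\int_{\{k>s\}}\hat f_n\le P_n\{k>s\}.$$

Let $\Phi(u)=e^u\mathbf 1_{\{u>k_0\}}$, with a constant $k_0$ to be chosen, and put $J=P_n\Phi(k)$. Since $\Phi$ is a positive mixture of indicators of half-lines,

$$\lambda\int\Phi(k)\hat f_n\le J. \tag{3.5}$$

We have $\|\nabla k\|\le3/\omega$. Along the coupling, therefore, $k$ changes by at most $3\varepsilon/f(x)\le1$ for the part $q_1$, and by at most $6$ for the part $q_2$. Separating the cases $k(x)>k_0$ and $k(x)\le k_0$, we find

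$$J\le\int\Phi(k)\big(e^{3\varepsilon/f}q_1+e^6q_2\big)+e^{k_0+6}\le\int\Phi(k)\,(f+K_1\omega)+e^{k_0+6}.$$

The last step uses (c) and (3.4), and $K_1$ does not depend on $k_0$.

Take $k_0=4K_1$. On $\{k>k_0\}$ we have $\lambda\hat f_n\ge f+2K_1\omega$. As $f$ is bounded and $\omega\ge\varepsilon$, it follows that $f+K_1\omega\le(1-c\varepsilon)\lambda\hat f_n$ there. By (3.5),

$$J\le(1-c\varepsilon)J+K,$$

so $J\le K/\varepsilon\le n$. Thus $\Phi(k(X_i))\le n^2$, and $k(X_i)\le2\ell$ for every $i$. By (2.2), $k\le2\ell$ on $\mathcal C_n$. Outside $\mathcal C_n$ the upper bound is trivial.

**The lower bound.** Now let $k=(f/\lambda-\hat f_n)/\varepsilon$ on $\mathcal C_n$, which is $(2/\varepsilon)$-Lipschitz. Define $\Phi$ as before, with $k_0=10\sqrt d$, and put $J=\int_{\mathcal C_n}\Phi(k)$. On $\{k>k_0\}$ we have $f>5\sqrt d\,\varepsilon$. So this set lies in the full cubes and has volume at most $1/\varepsilon$.

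By (2.2), $k\ge k(X_i)$ on $V_i$. Therefore

$$J\ge\sum_i|V_i|\Phi(k(X_i))=P_n\big(\Phi(k)/(\lambda\hat f_n)\big).$$

Suppose $k(x)>k_0+1$ and $x$ is matched to $X_i$ in (d). Then $k(X_i)\ge k(x)-2\varepsilon/f(x)>k_0$, and

$$0<\lambda y_i=f(X_i)-\lambda\varepsilon k(X_i)\le f(x)-4\varepsilon .$$

By (c), $q_1e^{-2\varepsilon/f}\ge f-3\varepsilon$. Hence

$$J\ge\int_{\{k>k_0+1\}}e^{k}\,\frac{f-3\varepsilon}{f-4\varepsilon}\ge(1+c\varepsilon)\big(J-e^{k_0+1}/\varepsilon\big),$$

and so $J\le K\varepsilon^{-2}$.

If $k(x)=u>k_0+2$, then $k\ge u-2$ on a subset of volume $c\varepsilon^d$ of the full cube containing $x$. Thus $e^u\le K\varepsilon^{-d-2}\le n$. This proves $k\le2\ell$ on $\mathcal C_n$. Outside $\mathcal C_n$, (b) gives $f\le5\sqrt d\,\varepsilon$, and the lower bound holds there too. □

To turn Theorem 3.2 into rates, put

$$\alpha_p=\frac p{(p+d)(d+1)},\qquad\beta_p=\frac{p-d+1}{p(d+1)},\qquad\kappa_p=\min\Big\{\frac1{2d},\,\alpha_p,\,\beta_p\Big\}.$$

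**Corollary 3.3.** *Assume H1, H2 and $P(\|X\|>s)=O(s^{-p})$ for some $p>0$. Then*

$$\|\hat f_n-f\|_\infty=O_P\big(n^{-\kappa_p}\log^2n\big).$$

*On a fixed compact set, $\kappa_p$ may be replaced by $\min\{1/(2d),\alpha_p\}$. If $p<\max\{6,2d\}$, no exponent larger than $\kappa_p$ is valid on $\mathbb R^d$ under these assumptions.*

*Proof.* Splitting the integral at radius $t_n^{-1/(p+d)}$ gives $\int\min(f,t_n)=O(n^{-\alpha_p})$. By Theorem 2.2(iii), $1-\lambda_n=O_P(n^{-\alpha_p})$. Also $\max_{i\le n}\|X_i\|=O_P(n^{1/p})$. The upper bounds follow from Theorem 3.2, whose right-hand inequality is needed only on $\mathcal C_n$.

We have $\alpha_p<1/(2d)$ exactly when $p<d(d+1)/(d-1)$, and $\beta_p<1/(2d)$ exactly when $p<2d$. So $\kappa_p<1/(2d)$ when $p<\max\{6,2d\}$. In that range one of the two examples below attains the exponent. □

### 3.3. Two examples.

In both examples we dilate the density so that H2 holds. For a positive sequence $a_n$, we write $Z_n\gtrsim_Pa_n$ if $\liminf_nP(Z_n\ge\eta a_n)\to1$ as $\eta\downarrow0$.

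**Example 1. A spike at the tip of the hull.** Let $f$ be proportional to $(1+x_1^2)^{-(p+1)/2}\varphi(x_2,\dots,x_d)$, where $\varphi$ is a smooth density with compact support. After division by $n^{1/p}$, the two largest first coordinates in the sample converge jointly in law to distinct positive limits. So (3.3) applies with $L\gtrsim_Pn^{1/p}$. At the extreme observation, $f$ is only $O_P(n^{-(p+1)/p})$. Hence

$$\|\hat f_n-f\|_\infty\gtrsim_Pn^{-\beta_p}.$$

For $p<d-1$ the estimate blows up at a polynomial rate. For $p=d-1$ the density is smooth and has all moments of order less than $d-1$, yet Theorem 3.1 gives $\limsup\|\hat f_n\|_\infty=\infty$ almost surely.

**Example 2. Overestimation at every point.** Let $f$ be proportional to $(1+\|x\|^2)^{-(p+d)/2}$, a Student density with $p$ degrees of freedom. Put $\gamma=n^{-\alpha_p}$. We already know that $\lambda_n^{-1}-1=O_P(\gamma)$. We claim that

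$$\lambda_n^{-1}-1\gtrsim_P\gamma. \tag{3.6}$$

Let $t=t_n$ and $R=t^{-1/(p+d)}$, so that $\gamma=R^{-p}=tR^d$ and $n\gamma\to\infty$. Each of the $2^d$ sets $\{\pm x_1>2R,\dots,\pm x_d>2R\}$ has probability at least $c\gamma$. So, with probability tending to one, $\mathcal C_n$ contains the shell $A=\{R\le\|x\|\le2R\}$.

On this shell $f\asymp t$. It contains of the order of $n\gamma$ grid cubes of side $t$, each with probability of order $1/n$. Their occupancy indicators are negatively correlated. By Chebyshev's inequality, the number $N$ of occupied ones satisfies $N\asymp n\gamma$ with probability tending to one.

Choose one observation $X_i$ in each such occupied cube $Q$. Then $y_i\le t^{-d}\int_Q\hat f_n+\sqrt d\,t$. Theorem 2.2(ii) gives

$$\int_A\hat f_n\le2P(A)+2h^2(\hat f_n,f)=O_P(\gamma).$$

So the mean $\bar y$ of the chosen heights is $O_P(t)$. Among sets of given volume, the ball centred at $X_i$ minimizes $\int\|x-X_i\|\,dx$. By (2.1) and Jensen's inequality, summing over the chosen observations,

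$$\lambda_n^{-1}-1\ge c\sum|V_i|^{1+1/d}\ge c\sum(ny_i)^{-1-1/d}\ge cN(n\bar y)^{-1-1/d}.$$

Since $(nt)^{-1-1/d}=1/n$, this proves (3.6).

If $p<d(d+1)/(d-1)$, then at a fixed point the errors in Theorem 3.2 are $o(\gamma)$. Consequently, **at every fixed $x$**,

$$\hat f_n(x)-f(x)\gtrsim_Pn^{-\alpha_p}\qquad\text{and}\qquad\hat f_n(x)-f(x)=O_P(n^{-\alpha_p}).$$

For the Cauchy density, $p=1$, the order is $n^{-1/(d+1)^2}$. A kernel estimate achieves $n^{-1/(d+2)}$ at a fixed point whatever the tails. The difference comes from the constraint $\int\hat f_n=1$: the mass that the cones in the tails do not use is handed to the rest of the estimate.

**Remark.** The factor $\lambda_n=1/\sum_iy_i|V_i|$ can be computed from the estimate. Under H1 and H2, Theorem 3.2 shows that $\lambda_n\hat f_n$ has uniform error $O(n^{-1/(2d)}\log^2n)$ on compact sets, almost surely and with no tail condition. We have not shown that this last exponent is sharp, and our minimax statements concern Hellinger loss only.
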